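# A Trichotomy for Time-Varying Optimal Control of MDPs under Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the optimal control problem of Ding, Smith, Belta and Rus can be solved by an algorithm. The problem is to minimize the average cost per cycle of a finite Markov Decision Process (MDP) while satisfying a Linear Temporal Logic (LTL) formula almost surely. It was posed over policies that depend on the current state and the time. We also allow the policy to read a *monitor*, which is a fixed finite automaton running on the labels. For every fixed formula and monitor, we prove that comparing the optimal cost with a threshold is in P, NP-complete, or undecidable, according to a decidable criterion. Our criterion for the first case is also necessary and sufficient for these policies to match history-dependent policies on every MDP. For some formulas of length $O(n)$, every monitor with fewer than $2^{2^n-1}$ states gives an undecidable problem. For the pickup-delivery formula of the original case study, with no monitor, no algorithm approximates the optimal cost within any constant factor.

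## I. Introduction

This paper concerns a finite MDP that must carry out a persistent task specified in LTL. Each visit to a state satisfying an "optimizing proposition" completes a cycle. The goal is to minimize the average cost per cycle (ACPC) while satisfying the specification with probability one.

Ding, Smith, Belta and Rus [1] introduced this problem and gave an algorithm that is optimal under additional conditions. They asked for an algorithm that always returns an optimal policy. The journal version [2] obtains optimality for a class of specifications. Svoreňová, Černá and Belta [3] solved the problem for all of LTL over history-dependent policies. As in the work of Chatterjee and Doyen on mean-payoff parity MDPs [4], their policies alternate between reducing the cost and serving the specification.

The problem in [1] is stated for a smaller class of policies, namely sequences $\{\mu_0,\mu_1,\ldots\}$ of maps from states to controls. Such time-varying feedback is standard in dynamic programming and, with randomization, reproduces the state-control distribution of any policy at every stage [5]. The algorithms in [1]–[3] instead work on the product with a Rabin automaton, and their controllers track the state of that automaton. A product policy need not define such a sequence of maps, because two paths can reach the same MDP state at the same time with different automaton states. These works therefore do not settle the problem over the stated class. They also do not say how much of the automaton, which can be doubly exponential, a controller with a clock has to keep.

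The power of a clock has been studied for countable MDPs [6] and for quantitative games [7]. For unobservable MDPs, finite-horizon control is NP-complete [8] and long-run average control is undecidable [9], even under an ergodicity assumption [10]. Our reductions borrow from that literature the simulation of probabilistic automata with signed payoffs, discounting and restarts. In our setting the MDP is fully observed, so the fixed formula has to do the work of hiding the state.

The main contribution of this paper is a classification of all LTL formulas and all monitors. A one-state monitor gives the problem as stated in [1], and the Rabin automaton gives the product approach. We identify two obstructions, *collisions* and *recurrent conflicts*, and prove that they determine whether the problem is in P, NP-complete or undecidable. In the first two cases an optimal policy can be computed. In the third, not even an optimal first control can be computed. To our knowledge, neither the classification nor the undecidability was previously known.

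Sec. II collects preliminaries, and Sec. III states the problem and the main theorem. Sec. IV gives the algorithms and Sec. V the lower bounds. Sec. VI treats the case study of [1], and Sec. VII concludes.

## II. Preliminaries

### A. Linear Temporal Logic

Let $\phi$ be an LTL formula over a set $\Pi$ of propositions, and let $\Sigma=2^\Pi$. The *residual* of a finite word $w$ is
$$R(w)=\{\tau\in\Sigma^\omega: w\tau\models\phi\}.$$
We fix a deterministic Rabin automaton (DRA) for $\phi$ with state set $Q$. The state reached on $w$ determines $R(w)$. Residuals are $\omega$-regular. Inclusion of $\omega$-regular sets is decidable, and every nonempty one contains an ultimately periodic word [11].

We also use the algebraic description of LTL [12]. One can compute a finite monoid $T$ and a morphism $\eta:\Sigma^*\to T$ with the following properties.

- **(A1)** For some $n$, we have $t^{n+1}=t^n$ for all $t\in T$.
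- **(A2)** If $w_i,w_i'$ are nonempty words with $\eta(w_i)=\eta(w_i')$ for all $i$, then $w_1w_2\cdots\models\phi$ if and only if $w_1'w_2'\cdots\models\phi$.

If $e=t_1et_2$, then $e=t_1^net_2^n$, so (A1) gives $et_2=e$. It follows that
$$e=t_1(ete)t_2\quad\Longrightarrow\quad ete=e. \tag{1}$$
Indeed, applying the observation to the two occurrences of $e$ on the right gives $e=etet_2$ and $et_2=e$.

### B. Markov Decision Processes and end components

A labeled MDP is a tuple $\mathcal M=(S,U,P,s_0,\Pi,\mathcal L,g)$. The sets $S$ of states and $U$ of controls are finite, $s_0$ is the initial state, and $\mathcal L:S\to\Sigma$ is the labeling. The transition probabilities $P(s,u,s')$ and the costs $g(s,u)>0$ are rational. A general *policy* may randomize and use the whole history.

An *end component* (EC) is a nonempty set of state-control pairs that is closed under transitions and strongly connected. Maximal ECs (MECs) have disjoint state sets. We use two standard facts [11], [13].

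- **(E1)** Under any policy, the pairs used infinitely often almost surely form an EC.
- **(E2)** Give each MEC $D$ a value $c(D)$, either a positive rational or $\infty$. Let $V(s)$ be the least expected value of the MEC in which a path from $s$ eventually stays. Then $V$ is computable in polynomial time. Moreover, one can select some MECs and a deterministic stationary policy outside them such that, from every $s$ with $V(s)<\infty$, a selected MEC is entered almost surely and its expected value is $V(s)$.

Fact (E2) is the stochastic shortest path problem obtained by collapsing each MEC to one state with an option to stop.

### C. Probabilistic automata

A probabilistic automaton $\mathcal A$ has states $I$, an alphabet $A$, rational stochastic matrices $P_a$ for $a\in A$, an initial state $i_0$, and final states $F$. Let $\mathrm{Acc}(\sigma)$ be the probability that the word $\sigma$ leads from $i_0$ to $F$, and let $\mathrm{val}(\mathcal A)=\sup_\sigma \mathrm{Acc}(\sigma)$. We call $\mathcal A$ *positive* if $\mathrm{val}(\mathcal A)>1/2$. The following is due to Condon and Lipton [14]; see [9], [15] for full proofs.

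- **(PA)** Fix $0<\varepsilon<1/2$. From a Turing machine one can compute $\mathcal A$ with $\mathrm{val}(\mathcal A)\ge1-\varepsilon$ if the machine halts, and $\mathrm{val}(\mathcal A)\le\varepsilon$ otherwise.

## III. Problem Formulation

As in [1], the specification is $\phi=\Box\Diamond\pi\wedge\psi$, where $\pi$ is the optimizing proposition and $\psi$ is any LTL formula. Let $S_\pi$ be the set of states satisfying $\pi$. The ACPC of a policy is
$$J=\limsup_{N\to\infty}E\Big\{\frac{G_N}{C_N}\Big\},\qquad G_N=\sum_{k=0}^N g(s_k,u_k),\quad C_N=1+|\{k\le N:s_k\in S_\pi\}|.$$
A policy is *feasible* if it satisfies $\phi$ almost surely.

**Definition III.1 (Monitor).** A monitor $\mathcal B$ is a deterministic finite automaton over $\Sigma$, without an acceptance condition. Its state set is $B$, and its state after reading $w$ is $\beta(w)$. A *$\mathcal B$-policy* draws the control at stage $k$ from a distribution $\mu_k(s_k,m_k)$, where $m_k=\beta(\mathcal L(s_0)\cdots\mathcal L(s_k))$.

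The policies defined in [1] are the deterministic $\mathcal B$-policies for the one-state monitor. Let $J^\star_{\mathcal B}$ be the infimum of $J$ over feasible $\mathcal B$-policies, and $J^\star$ the infimum over all feasible policies. An empty infimum is $\infty$.

**Problem III.2.** Fix $\phi$ and $\mathcal B$. Given $\mathcal M$ and a rational $\theta$, decide whether $J^\star_{\mathcal B}<\theta$.

For nonempty words, write $w\approx w'$ if they have the same length, the same first letter and the same last letter, and $\beta(w)=\beta(w')$. Such words can label two paths that a $\mathcal B$-policy cannot tell apart.

**Definition III.3 (Collision).** A collision is a pair $w\approx w'$ whose residuals are nonempty and different.

**Definition III.4 (Recurrent Conflict).** A recurrent conflict consists of nonempty words $w,x,x',y,y'$ with
$$wx\approx wx',\qquad |y|=|y'|,\qquad \beta(wxy)=\beta(wxy')=\beta(w),$$
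such that the following hold for every sequence of *blocks* $z_i\in\{xy,\,x'y',\,xy',\,x'y\}$.

- (a) If all but finitely many blocks are $xy$ or $x'y'$, then $wz_1z_2\cdots\models\phi$.
- (b) If infinitely many blocks are $xy'$, then $wz_1z_2\cdots\not\models\phi$.

The pair $(\phi,\mathcal B)$ has **type III** if it has a recurrent conflict or infinitely many collisions. Otherwise it has **type II** if it has a collision, and **type I** if it has none.

**Theorem III.5.** *The type of $(\phi,\mathcal B)$ is decidable. For each fixed pair, the following hold.*

1. *In type I, $J^\star_{\mathcal B}=J^\star$ on every MDP, and Prob. III.2 is in P.*
2. *In type II, Prob. III.2 is NP-complete.*
3. *In type III, Prob. III.2 is undecidable, and no algorithm finds an optimal first control.*

*In types I and II, whenever $J^\star_{\mathcal B}<\infty$, it is attained by a deterministic $\mathcal B$-policy whose maps $\mu_k$ are computable from $\mathcal M$ and $k$. In types II and III, the lower bounds hold on MDPs with $J^\star_{\mathcal B}<\infty$, and some MDP has $J^\star<J^\star_{\mathcal B}<\infty$.*

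Here an *optimal first control* is a control at $s_0$ that minimizes the infimum of $J$ over the feasible $\mathcal B$-policies beginning with it. All policies that we construct are deterministic, and all lower bounds allow randomization. The theorem therefore also holds if only deterministic $\mathcal B$-policies are allowed.

**Remark III.6 (Examples).** Suppose that $\phi$ is equivalent to the conjunction of a safety property and a condition on the set of letters that occur infinitely often. Then no monitor gives a recurrent conflict. Indeed, $w(xy\,x'y')^\omega\models\phi$ by (a). The word $w(xy\,x'y'\,xy')^\omega$ has the same recurring letters, and by (a) all its prefixes have nonempty residuals. It therefore satisfies $\phi$, contrary to (b).

For the one-state monitor we obtain the following types.

| $\psi$ | Type | Reason |
|---|---|---|
| $\Box\Diamond\mathtt a\wedge\Box(\mathtt a\Rightarrow\bigcirc\mathtt b)$ | I | The last letter determines a nonempty residual. |
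| $\bigcirc\mathtt a\Leftrightarrow\bigcirc\bigcirc\bigcirc\mathtt a$ | II | Collisions occur exactly at length 3. |
| $\Diamond\mathtt a$ | III | $\emptyset\{\mathtt a\}\emptyset^n$ collides with $\emptyset^{n+2}$ for $n\ge1$. |
| $\Diamond\Box(\mathtt a\Rightarrow\bigcirc\bigcirc\mathtt b)$ | III | Take $w=\emptyset$, $x=\{\mathtt a\}\emptyset$, $x'=\emptyset\emptyset$, $y=\{\mathtt b,\pi\}$, $y'=\{\pi\}$. |

The last formula has no collision, so both obstructions are needed.

## IV. Solving the Problem for Types I and II

### A. Optimal control in end components

Consider any finite MDP and an EC $H$ that meets $S_\pi$. Let $\lambda(H)$ be the minimum of $\sum\nu(s,u)g(s,u)$ over nonnegative $\nu$ on the pairs of $H$ satisfying
$$\sum_u\nu(s',u)=\sum_{s,u}\nu(s,u)P(s,u,s')\ \text{ for all }s',\qquad \sum_{s\in S_\pi}\sum_u\nu(s,u)=1.$$
This is the usual linear program for a ratio of long-run averages. It is feasible, as one sees by scaling the stationary distribution of the uniformly random policy in $H$. By duality, there is a function $h$ with
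$$g(s,u)-\lambda(H)\mathbf 1_{S_\pi}(s)+\sum_{s'}P(s,u,s')h(s')\ \ge\ h(s) \tag{2}$$
on $H$, with equality on the support of an optimal $\nu$. That support is closed under transitions. Hence some deterministic stationary policy $\mu_H$ in $H$ reaches the support almost surely and then uses only pairs at which (2) is tight.

Let $\mathcal H$ be a family of ECs that meet $S_\pi$, with a finite path $p_H$ chosen in each $H\in\mathcal H$. Set $c(D)=\min\{\lambda(H):H\in\mathcal H,\ H\subseteq D\}$, and define $V$ by (E2). The next proposition is the alternation argument of [3], [4], run on a schedule fixed in advance.

**Proposition IV.1.** *(i) If a policy from $s$ almost surely eventually uses only the pairs of some member of $\mathcal H$, then $E\{\liminf G_N/C_N\}\ge V(s)$.*

*(ii) There is a sequence of maps from states to controls with the following property. Started at any stage in any $s$ with $V(s)<\infty$, the path almost surely eventually stays in some $H\in\mathcal H$ and traverses $p_H$ infinitely often, and $E\{G_N/C_N\}\to V(s)$.*

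*Both statements remain true if a fixed finite prefix is counted in $G_N$ and $C_N$.*

*Proof.* (i) Fix $H$ and extend $h$ by zero. The sum
$$Z_N=\sum_{k\le N}\Big(h(s_{k+1})-\sum_{s'}P(s_k,u_k,s')h(s')\Big)$$
is a martingale with bounded increments, so $Z_N=o(N)$ almost surely. On paths that eventually stay in $H$, summing (2) gives $G_N-\lambda(H)C_N\ge-o(N)$. Since $G_N\ge N\min g$, we obtain $\liminf G_N/C_N\ge\lambda(H)$. This is at least $c(D)$ for the MEC $D$ containing $H$, which proves (i).

(ii) Use (E2) to reach a selected MEC $D$. Then use a stationary policy in $D$ to reach a fixed $H\in\mathcal H$ with $H\subseteq D$ and $\lambda(H)=c(D)$. The random component $H$ reached satisfies $E\{\lambda(H)\}=V(s)$.

There is a finite sequence of maps on $H$, called a *probe*, that traverses $p_H$ with positive probability from every starting state. To build it, treat the starting states one at a time. Choose a state that the sequence built so far can reach from the current starting state. Append maps that allow a path from there through $p_H$.

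Pad the probes to a common length $\ell$. Start them at the stages $\ell2^j$, $j\ge0$, and use $\mu_H$ at all other stages. By the conditional Borel–Cantelli lemma, $p_H$ is traversed infinitely often almost surely.

Now count the stages up to $N$ that precede the entry into $H$ or at which (2) is not tight. This count is a sum of $O(\log N)$ terms with uniformly exponential tails. They are the entry time, the probe lengths, and the times that $\mu_H$ needs to reach the support of $\nu$. Together with Azuma's inequality, this gives
$$|G_N-\lambda(H)C_N|=O(N^{2/3})$$
outside an event of probability $o(1/N)$. Outside that event, $G_N/C_N=\lambda(H)+O(N^{-1/3})$. Since $G_N/C_N=O(N)$ always, its expectation tends to $V(s)$.

A fixed prefix changes $G_N$ and $C_N$ by constants, which affects neither argument. ∎

Let $\mathcal P$ be the reachable product of $\mathcal M$, $\mathcal B$ and the DRA. In a state $(s,m,q)$, both automata have already read the label of $s$. An EC is *accepting* if its set of DRA states satisfies some Rabin pair. Such an EC meets $S_\pi$, because $\phi$ implies $\Box\Diamond\pi$.

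Apply Prop. IV.1 to the maximal accepting ECs of each Rabin pair, with $p_H$ passing through all states of $H$. By (E1) and Fatou's lemma, $V(s,m,q)$ is the least ACPC of a policy from $s$ whose subsequent labels almost surely lie in the residual $R$ of $q$. We denote this number by $V^\star(s,R)$. For fixed $\phi$ and $\mathcal B$, these numbers, including $J^\star$, are computable in polynomial time. This recovers the optimal value of [3].

### B. Removing the Rabin automaton

We now show that, without a recurrent conflict, the DRA state can be replaced by the residual and the time.

Let $d$ be the factorial of the number of states of $\mathcal P$. Add a counter of stages modulo $d$, and replace each DRA state by its residual. This maps $\mathcal P\times\mathbb Z_d$ onto an MDP $\mathcal N$ with states $(s,m,R,\bar k)$.

The *word* of a path in $\mathcal N$ lists the labels of its states after the first. An infinite path is *accepted* if its word lies in the residual of its first state. Acceptance is unchanged by deleting a finite prefix of the path.

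Let $\mathcal C$ be an accepting EC of $\mathcal P$, and let $\hat{\mathcal C}$ be the part of $\mathcal C\times\mathbb Z_d$ reachable from one of its states. Repeating a closed path $d$ times restores the counter, so $\hat{\mathcal C}$ is an EC, and it projects onto $\mathcal C$. The period of $\mathcal C$ divides $d$. Hence each state of $\hat{\mathcal C}$ lies on closed paths of every sufficiently large length divisible by $d$.

The image $H$ of $\hat{\mathcal C}$ is an EC of $\mathcal N$. Since states have been merged, $H$ can have paths that do not come from $\hat{\mathcal C}$.

**Proposition IV.2.** *If there is no recurrent conflict, one can compute a finite path $p_H$ in $H$ such that every infinite path in $H$ that traverses $p_H$ infinitely often is accepted.*

*Proof.* Fix a state $\hat o$ of $\hat{\mathcal C}$, with image $o$. Let $w$ be the full label sequence of a path from the initial state of $\mathcal P$ to the state underlying $\hat o$.

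A *loop* is a closed path of positive length at $o$ in $H$. It is *old* if it is the image of a closed path at $\hat o$ in $\hat{\mathcal C}$. We apply $\eta$ to paths through their words. Appending the word of a loop to $w$ changes neither $\beta$ nor the residual.

*Step 1: choosing an idempotent.* The $\eta$-values of old loops form a finite semigroup $T_0$. By concatenation, choose an old loop $\gamma_0$ that comes from a path through all of $\hat{\mathcal C}$ and whose value $e_0$ lies in the minimal ideal of $T_0$. For $t\in T_0\cup\{1\}$, the ideal generated by $e_0te_0$ contains $e_0$. Thus $e_0te_0=e_0$ by (1). In particular, $e_0$ is idempotent.

Call an idempotent *accepting* if it equals $\eta(\gamma)$ for a loop $\gamma$ such that $\gamma^\omega$ is accepted. By (A2), the choice of $\gamma$ does not matter. The idempotent $e_0$ is accepting because $\mathcal C$ is accepting.

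Idempotents are partially ordered by setting $f\le e$ when $efe=f$. Choose $e$ minimal among the accepting idempotents with $e\le e_0$. Call a loop with value $e$ an *$e$-loop*, and fix one, $\gamma$. For every old loop $\xi$,
$$\eta(\gamma\xi\gamma)=e\,e_0\eta(\xi)e_0\,e=e.$$
Every edge of $H$ lies on an old loop, and hence on an $e$-loop. Also, there are $e$-loops of every sufficiently large length divisible by $d$.

*Step 2: every finite path of $H$ is a segment of an $e$-loop.* Suppose not, and let $\rho$ be a shortest counterexample. It has at least two edges. There is an $e$-loop $\rho_1\rho_2$ in which $\rho_1$ ends with $\rho$ minus its last edge. There is also an $e$-loop $\rho_1'\rho_2'$ in which $\rho_2'$ begins with that last edge.

The paths $\rho_1,\rho_1'$ have the same endpoints, so their lengths agree modulo $d$. The same holds for $\rho_2,\rho_2'$. Prepend an $e$-loop to each of the first two paths and append an $e$-loop to each of the last two, so that the corresponding lengths become equal. Let $x,x',y,y'$ be the words of the resulting paths $\rho_1,\rho_1',\rho_2,\rho_2'$.

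Then $wx\approx wx'$, and all four blocks are words of loops. Each block has a value $t$ with $ete=t$. We have $\eta(xy)=\eta(x'y')=e$. On the other hand, $t_*=\eta(xy')\ne e$, because $\rho_1\rho_2'$ contains $\rho$.

Condition (a) of Def. III.4 follows from (A2), after deleting finitely many blocks. For (b), cut the sequence of blocks into groups that each contain a block $xy'$. By Ramsey's theorem, consecutive groups can be merged so that all but the first have the same idempotent value $f$. Then $efe=f$, and $f=t_1(et_*e)t_2$ for some $t_1,t_2\in T$. If $f=e$, then (1) gives $t_*=e$, which is false. So $f<e$, and $f$ is not accepting by the minimality of $e$. Deleting the first group and applying (A2) proves (b). We have found a recurrent conflict, contrary to the assumption.

*Step 3: conclusion.* For any loop $\xi$, the path $\gamma\xi\gamma$ is a segment of an $e$-loop by Step 2. By (1), it is itself an $e$-loop. Set $p_H=\gamma\gamma$. A path traversing $p_H$ infinitely often has a suffix $(\gamma\xi_1\gamma)(\gamma\xi_2\gamma)\cdots$, where each $\xi_i$ is a loop or empty. This suffix is accepted by (A2). All choices above can be made by finite searches in $T$ and in the products of $H$ and $\hat{\mathcal C}$ with $T$. ∎

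### C. Synthesizing the optimal policy

Let $R_k$ be the residual of $\mathcal L(s_0)\cdots\mathcal L(s_k)$.

**Proposition IV.3.** *Suppose that there is no recurrent conflict and that all collisions have length at most $k_0$. Then*
$$J^\star_{\mathcal B}=\min_{\mu_0,\ldots,\mu_{k_0-1}}E\{V^\star(s_{k_0},R_{k_0})\}, \tag{3}$$
*where the minimum is over deterministic maps on $S\times B$. If this value is finite, one can compute a deterministic $\mathcal B$-policy that attains it.*

*Proof.* Apply Prop. IV.1 to $\mathcal N$ and the family of all ECs $H$ constructed in Sec. IV-B. By (E1), almost every accepted path eventually stays in one of them. Thus part (i) applies to every policy whose paths are almost surely accepted. By Prop. IV.2, the policy of part (ii) is such a policy. Hence $V(s,m,R,\bar k)=V^\star(s,R)$.

Take a feasible $\mathcal B$-policy and condition on its first $k_0$ steps. Part (i) and Fatou's lemma give $J\ge E\{V^\star(s_{k_0},R_{k_0})\}$. This expectation is affine in each distribution $\mu_k(s,m)$ with $k<k_0$. We can therefore replace these distributions, one at a time, by points of their supports without increasing it. This proves the lower bound in (3).

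Conversely, use minimizing maps for $k_0$ steps and then the policy of part (ii). If the minimum is finite, this policy is feasible and attains it. In particular, it never produces an empty residual. Two paths from $s_0$ that reach the same $(s,m)$ at a stage $k\ge k_0$ have label sequences $w\approx w'$ of length $k+1$. These do not collide, so their residuals, if nonempty, are equal. The state of $\mathcal N$ is thus a computable function of $(k,s,m)$, and our policy is a $\mathcal B$-policy. ∎

In type I we take $k_0=0$ and obtain $J^\star_{\mathcal B}=J^\star$. In type II, $k_0$ is a constant, so guessing the maps in (3) puts Prob. III.2 in NP.

**Remark IV.4 (Complexity).** These bounds concern the optimal value, which is computed on $\mathcal P$. The larger MDP $\mathcal N$ is needed only to construct the policy, and we do not claim that this construction is efficient.

## V. Lower Bounds for Types II and III

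We use the following conventions. To *follow $w$ to $s$* is to pass through fresh single-control states and then enter $s$, so that the labels of the states entered spell $w$. A control may choose among several such routes at random. Unspecified costs are 1.

Let $\tau$ be an ultimately periodic word in which $\pi$ holds infinitely often. A *tail for $\tau$ with value $v$* is a fresh deterministic path, ending in a cycle, that spells $\tau$. Its costs are scaled to give ACPC $v$. If the time to enter a tail has an exponentially decaying distribution, then $J$ is the expected value of the tail entered. This follows by the truncation used in Prop. IV.1.

In every construction, each state with a choice can be reached with only one monitor state. The choice of a $\mathcal B$-policy at that state therefore depends only on the stage.

For a collision $(w,w')$, we order the words so that $R(w')\not\subseteq R(w)$. We then fix ultimately periodic words $\tau\in R(w)$ and $\tau'\in R(w')\setminus R(w)$.

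### A. A single collision

**Proposition V.1.** *If there is a collision, Prob. III.2 is NP-hard, even when $J^\star_{\mathcal B}<\infty$. Moreover, some MDP has $J^\star<J^\star_{\mathcal B}<\infty$.*

*Proof.* We reduce from monotone satisfiability [16], in which each clause is nonempty and has only positive or only negative literals. Let there be $n$ clauses, of which $n^-$ are negative. Colliding words are distinct and share their first and last letters, so $|w|\ge3$.

The initial state carries the common first letter and chooses a clause uniformly. It follows the interior of $w'$ to a state for that clause if the clause is positive, and the interior of $w$ otherwise. At a clause state, the policy moves to the state of one of its variables. Variable states carry the common last letter and have two controls:

- *pass* enters a tail for $\tau'$ with value 1;
- *drop* enters a tail for $\tau$ with value 2.

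A positive clause has one more control, which completes $w'$ at a fresh state and enters a tail for $\tau'$ with value 2. Using this control and dropping at every variable is feasible.

Paths from negative clauses must drop. A satisfying assignment gives a feasible $\mathcal B$-policy with $J=1+n^-/n$: each clause selects a satisfied literal, and exactly the true variables pass.

Suppose that the clauses are unsatisfiable, and take a feasible $\mathcal B$-policy. Call a variable true if it passes with positive probability at stage $|w|-1$. Every negative clause is then satisfied, so some positive clause is not. All paths from that clause receive value 2. Hence $J\ge\theta:=1+(n^-+1)/n$. A history-dependent policy still achieves $1+n^-/n$. ∎

### B. Infinitely many collisions

The next two reductions share an *announcer* state $s_A$, *player* states $[i]$, and *checkpoints* $\langle i,b\rangle$ with controls pass and drop. When the announcer chooses a letter $a$, it can move to every checkpoint with $b\ne a$. The specification then prevents passing at those checkpoints. This makes all player states use the announced letter, although the policy observes them.

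Given $\mathcal A$, let $I^+=I\cup\{\bot\}$ and $\Gamma=A\cup\{\#\}$. Set $P_a(\bot,\bot)=1$ for $a\in A$, and $P_\#(i,i_0)=1$ for all $i\in I^+$. Define $\kappa(i,\#)=-1$ for $i\in F$ and $\kappa(i,\#)=1$ for $i\in I\setminus F$. All other values $\kappa(i,b)$ are zero. Player states are indexed by $I^+$, and checkpoints by $I^+\times\Gamma$.

Fix a sequence $a_1a_2\cdots$ in $\Gamma$. Its *obedient policy* applies $a_k$ in round $k$ at the announcer and at all player states. It passes at $\langle i,b\rangle$ exactly when $b=a_k$.

If $l$ is the first index at least $k$ with $a_l=\#$, define the vector
$$\Phi_k=2^{k-l}P_{a_k}\cdots P_{a_{l-1}}\,\kappa(\cdot,\#).$$
If there is no such index, set $\Phi_k=0$. Also set
$$\Delta_k(i,b)=\kappa(i,b)+\tfrac12(P_b\Phi_{k+1})(i)-\Phi_k(i).$$
Directly from the definitions, $|\Phi_k|\le1$, $\Phi_k(\bot)=0$ and $\Delta_k\ge-3$. Moreover, $\Delta_k(i,a_k)$ equals $\frac12\Phi_{k+1}(i_0)$ if $a_k=\#$, and is zero otherwise. When $l$ exists, $\Phi_k(i_0)=2^{k-l}(1-2\,\mathrm{Acc}(a_k\cdots a_{l-1}))$. We obtain two facts.

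- **(F1)** If $\mathcal A$ is not positive, then $\Phi_k(i_0)\ge0$ and $\Delta_k(i,a_k)\ge0$ for every sequence and all $k,i$.
- **(F2)** If $\mathrm{Acc}(\sigma)>1/2$ and the sequence is $(\sigma\#)^\omega$, then $\Phi_1(i_0)=-\zeta$ for some $\zeta>0$. In this case $\Delta_k(i,a_k)$ is $-\zeta/2$ when $a_k=\#$, and zero otherwise.

**Proposition V.2.** *If there are infinitely many collisions, one can compute from $\mathcal A$ an MDP with $J^\star_{\mathcal B}<\infty$ such that $J^\star_{\mathcal B}<4$ if and only if $\mathcal A$ is positive.*

*Proof.* Take a collision of length greater than $(|Q||B|)^2+2$, and run the DRA and the monitor on both words. By the pigeonhole principle, $w=xyz$ and $w'=x'y'z'$, where corresponding factors have equal positive lengths, and $y,y'$ return both automata to their states after $x,x'$ respectively. Thus every pair $(xy^nz,\,x'y'^nz')$ is a collision with the original residuals and monitor state. Replacing $x,x'$ by $xy,x'y'$, we may assume that $|x|\ge2$ and that $x,x'$ end in the same letters as $y,y'$ respectively.

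The initial state carries the common first letter. With probability $1/2$ it follows the rest of $x$ to $s_A$, and otherwise the rest of $x'$ to $[i_0]$. A round proceeds as follows.

- At $s_A$, control $a\in\Gamma$ follows $y$ back to $s_A$ with probability $1/2$. Otherwise it follows $z$ to a uniformly chosen checkpoint $\langle i,b\rangle$ with $b\ne a$.
- At $[i]$, control $b\in\Gamma$ follows $y'$ to $[j]$ with probability $\frac12P_b(i,j)$. With the remaining probability $1/2$ it follows $z'$ to $\langle i,b\rangle$.
- At $\langle i,b\rangle$, pass enters a tail for $\tau'$ with value $2+\kappa(i,b)$. Drop enters a tail for $\tau$ with value 6.

Every obedient policy is feasible and has finite cost.

Take any feasible $\mathcal B$-policy, and let $a_k$ be a control with positive probability at $s_A$ in round $k$. Announcer paths must drop. Announcer and player paths that leave in round $k$ reach the checkpoints at the same stage. At that stage, every checkpoint with $b\ne a_k$ must therefore drop with probability one.

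A player path leaves in round $k$ with probability $2^{-k}$. Let $(i_k,b_k)$ be its state and control in round $k$, conditional on reaching that round. Its expected tail value is at least
$$2+\sum_{k\ge1}2^{-k}E\{\kappa(i_k,b_k)+3\cdot\mathbf 1_{b_k\ne a_k}\}
=2+\tfrac12\Phi_1(i_0)+\sum_{k\ge1}2^{-k}E\{\Delta_k(i_k,b_k)+3\cdot\mathbf 1_{b_k\ne a_k}\},$$
where the equality follows by telescoping. For an obedient policy this bound is exact.

If $\mathcal A$ is not positive, the bound is at least 2 by (F1), so $J\ge(6+2)/2=4$. If $\mathcal A$ is positive, the obedient policy of (F2) has $J<4$. ∎

### C. A recurrent conflict

A recurrent conflict allows finitely many mistakes. We therefore repeat the simulation forever and choose the announcer afresh in every round.

**Proposition V.3.** *If there is a recurrent conflict, one can compute from $\mathcal A$ an MDP with $J^\star_{\mathcal B}<\infty$ such that $J^\star_{\mathcal B}<3$ if and only if $\mathcal A$ is positive.*

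*Proof.* By (a), the word $xy$ contains a letter satisfying $\pi$. Prepend $xy$ to $x$ and $x'$, and append it to $w$, $y$ and $y'$. The result is again a recurrent conflict. Now each of $x,x',y,y'$ contains such a letter, and $w,y,y'$ end in the same letter.

To *restart at $j$* is to arrive at $s_A$ or at $[j]$, each with probability $1/2$. The MDP first spells $w$, restarting at $i_0$. A round has two halves, each with a *surcharge*.

- At $s_A$, control $a$ follows $x$ to a uniformly chosen $\langle i,b\rangle$ with $b\ne a$. The surcharge is $-1$.
- At $[i]$, control $b$ follows $x'$ to $\langle i,b\rangle$. The surcharge is $0$.
- At $\langle i,b\rangle$, pass follows $y'$ and restarts at $j$, drawn from $P_b(i,\cdot)$. The surcharge is $\kappa(i,b)$.
- At $\langle i,b\rangle$, drop follows $y$ and restarts at $\bot$. The surcharge is $1$.

The cost of a half-round is its surcharge plus three times the number of letters satisfying $\pi$ in its word. This amount is positive, and we divide it equally among the stages.

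Let $K_n$ be the total surcharge of the first $n$ rounds. If $n$ rounds are complete at stage $N$, then
$$G_N=3C_N+K_n+O(1),\qquad n\le C_N=O(n+1). \tag{4}$$
In particular, $G_N/C_N$ is uniformly bounded. Obedient policies produce only the blocks $xy$ and $x'y'$, so they are feasible.

Take any feasible $\mathcal B$-policy, and let $a_k$ be a most likely control at $s_A$ in round $k$. Let $\delta_k$ be the probability of passing in round $k$, given that the round starts at $s_A$. Let $\varepsilon_k$ be the largest probability of pass in that round at a checkpoint with $b\ne a_k$. Then $\varepsilon_k\le|\Gamma|^2|I^+|\,\delta_k$. Round $k$ spells $xy'$ with probability at least $\delta_k/2$. By (b), almost surely only finitely many rounds do so. Hence $\delta_k\to0$ and $\varepsilon_k\to0$.

Let $X_k$ be the state at which round $k$ starts. Set $\Phi_k([i])=\Phi_k(i)$ and $\Phi_k(s_A)=0$, and define
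$$Y_k=K_k-K_{k-1}+\Phi_{k+1}(X_{k+1})-\Phi_k(X_k).$$
These variables are uniformly bounded, and $\sum_{k\le n}Y_k=K_n+O(1)$. Given the past and the controls of round $k$, the mean of $Y_k$ is as follows.

| Start of the round | drop | pass |
|---|---|---|
| $s_A$ | $0$ | at least $-3$ |
| $[i]$, with control $b$ | $1-\Phi_k(i)\ge0$ | $\Delta_k(i,b)$ |

Suppose that $\mathcal A$ is not positive. By (F1), the mean of $Y_k$ given the history up to $X_k$ is at least $-3\max(\delta_k,\varepsilon_k)$, which tends to zero. The strong law for martingales gives $\liminf K_n/n\ge0$ almost surely. By (4) and Fatou's lemma, $J\ge3$.

Suppose that $\mathcal A$ is positive, and use the obedient policy of (F2). The conditional mean of $Y_k$ is $-\zeta/2$ if $a_k=\#$ and $X_k\ne s_A$, and is zero otherwise. The events $X_k\ne s_A$ are independent and have probability $1/2$. Thus $K_n/n\to-\zeta/(4(|\sigma|+1))$ almost surely. By (4) and boundedness, $J<3$. ∎

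### D. Completing the classification

*Proof of Theorem III.5.* The statements for types I and II follow from Props. IV.3 and V.1. In type III, undecidability follows from (PA) and Props. V.2 and V.3. Since $J^\star$ is computable, it must differ from $J^\star_{\mathcal B}$ on one of the MDPs in those reductions.

For the first control, take disjoint recursively enumerable sets $E_0,E_1$ that no computable set separates. Given an integer $n$, use (PA) to build automata $\mathcal A_0,\mathcal A_1$ such that $\mathcal A_j$ is positive exactly when $n\in E_j$. Apply the relevant reduction to both, and identify the two initial states, with control $j$ entering copy $j$. If $n\in E_j$, then $j$ is the only optimal first control. An algorithm finding such a control would therefore separate $E_0$ from $E_1$.

It remains to decide the type. Collisions form an effectively regular language over $\Sigma\times\Sigma$, so their existence and finiteness are decidable. Now consider tuples with $|x|=|x'|$ and $|y|=|y'|$. By (A2), whether such a tuple is a recurrent conflict depends only on the $\eta$-values of its five words, their last letters, and the maps they induce on $B$. There are finitely many combinations, and a graph search finds a representative of each one that occurs. For each representative, (a) and (b) are inclusions of $\omega$-regular sets. ∎

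The theorem also limits how far the automaton in the product approach can be reduced.

**Proposition V.4.** *If $\mathcal B$ is a DRA for $\phi$, then $(\phi,\mathcal B)$ has type I. There are formulas $\phi_n$ of length $O(n)$ for which every monitor with fewer than $2^{2^n-1}$ states gives type III.*

*Proof.* A DRA state determines the residual, so there is no collision. In a recurrent conflict, the runs on $w(xy\,x'y')^\omega$ and $w(xy\,x'y'\,xy')^\omega$ would visit the same DRA states infinitely often. This contradicts (a) and (b).

For the second statement we use the standard device of matching a marked letter with an earlier one:
$$\phi_n=\Box\Diamond\pi\wedge\Big(\neg\mathtt m\ \mathcal U\Big(\neg\mathtt m\wedge\bigwedge_{i=1}^n\big(\mathtt a_i\Leftrightarrow(\neg\mathtt m\ \mathcal U\,(\mathtt m\wedge\mathtt a_i))\big)\Big)\Big).$$
Fix a length $k>2^n$. For each family $\mathcal X$ of subsets of $\{\mathtt a_1,\ldots,\mathtt a_n\}$ that contains $\emptyset$, form a word that lists $\mathcal X$, starts with $\emptyset$, and is padded with $\emptyset$ to length $k$. For such a subset $Y$, the residual of this word contains $(\{\mathtt m\}\cup Y)\{\pi\}^\omega$ exactly when $Y\in\mathcal X$. These $2^{2^n-1}$ residuals are nonempty and distinct. A smaller monitor therefore has a collision at every such length $k$. ∎

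A formula of length $O(n)$ has a DRA with $2^{2^{O(n)}}$ states. Hence doubly exponential monitors are sufficient, and in the worst case necessary, for Prob. III.2 to be decidable.

## VI. Case Study

The pickup-delivery task of [1] is
$$\phi=\Box\Diamond\,\mathtt{pickup}\wedge\Box\big(\mathtt{pickup}\Rightarrow\bigcirc(\neg\mathtt{pickup}\ \mathcal U\ \mathtt{dropoff})\big),$$
with $\pi=\mathtt{pickup}$. Because pickups recur, the until can be replaced by a weak until. Remark III.6 then excludes recurrent conflicts. A nonempty residual is determined by whether the robot is carrying an item. The two-state monitor that records this bit therefore gives type I. Without the bit, even approximation is impossible.

**Proposition VI.1.** *Take this formula and the one-state monitor, and fix $r\ge1$. No algorithm approximates $J^\star_{\mathcal B}$ within a factor $r$, even if all costs are 1 and $J^\star_{\mathcal B}<\infty$.*

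*Proof.* Choose an integer $W>4r^2+1$, and take $\mathcal A$ from (PA) with $\varepsilon=1/W$. Write $\mathsf p=\{\mathtt{pickup}\}$ and $\mathsf d=\{\mathtt{dropoff}\}$. The states $s_0$, $s_A$, $[i]$ and $\langle i,b\rangle$, for $i\in I$ and $b\in\Gamma$, have label $\emptyset$.

With probability $1/W$, the initial state follows $\mathsf p\emptyset$ to $s_A$. Otherwise it follows $\emptyset\emptyset$ to $[i_0]$. Each round lasts $W$ stages.

- At $s_A$, control $a$ follows $\emptyset^W$ back to $s_A$ with probability $1/2$. Otherwise it moves in one step to a uniformly chosen $\langle i,b\rangle$ with $b\ne a$.
- At $[i]$, control $b$ moves in one step to $\langle i,b\rangle$.
- Drop enters a tail for $(\mathsf d\,\mathsf p\,\emptyset^{W-2})^\omega$.
- For $b\ne\#$, pass follows $\mathsf p\,\mathsf d\,\emptyset^{W-3}$ to $[j]$ with probability $P_b(i,j)$.
- For $b=\#$, pass enters the *fast tail* $(\mathsf p\,\mathsf d)^\omega$ if $i\in F$, and a tail for $(\mathsf p\,\mathsf d\,\emptyset^{W-2})^\omega$ otherwise.

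All costs are 1, and obedient policies are feasible. Almost surely, $G_N/C_N$ tends to 2 on the fast tail and to $W$ elsewhere. It is uniformly bounded on player paths, and announcer paths enter a tail after a geometric number of rounds. Hence
$$J=W-(W-2)\Pr\{\text{fast tail}\}.$$

An announcer path carries an item, so passing would violate $\phi$. Given a feasible $\mathcal B$-policy, let $a_k$ have positive probability at $s_A$ in round $k$. Every checkpoint with $b\ne a_k$ must drop in that round. A player path can thus reach the fast tail only by choosing $a_1,a_2,\ldots$ up to the first $\#$ and being in $F$ at that point. The fast tail has probability at most $(1-1/W)\,\mathrm{val}(\mathcal A)$, and obedient policies approach this bound. Therefore
$$J^\star_{\mathcal B}=W-(W-2)(1-1/W)\,\mathrm{val}(\mathcal A).$$
This is less than 4 if the machine in (PA) halts, and at least $W-1>4r^2$ otherwise. An approximation within a factor $r$ would distinguish the two cases. ∎

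Since $J^\star$ is computable, it also follows that the ratio $J^\star_{\mathcal B}/J^\star$ is unbounded over these MDPs.

## VII. Conclusions

We have classified ACPC minimization under an almost-sure LTL constraint, for policies that see the state, the time and a fixed monitor of the labels. An algorithm that always returns an optimal policy, as sought in [1], exists exactly in types I and II. Over the policy class defined in [1], it does not exist for that paper's own example. Tracking automaton information, as the implementations in [1]–[3] do, is therefore necessary in general.

Two questions remain open. We proved inapproximability only for the pickup-delivery task, and have not classified the type III pairs whose optimal cost can be approximated. We have also not classified the feasibility problem alone, without costs.
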